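# The largest entropy of the Sherrington–Kirkpatrick spin glass in the presence of a field correlated with the exchange interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field correlated with the bonds of a spin glass can cancel the internal fields that freeze its spins. We study how much entropy can be retained in this way in the Sherrington–Kirkpatrick model with independent Gaussian bonds of mean $J_0/N$ and variance $1/N$. At every temperature, and for any dependence of the field on the bonds, the entropy per spin in the thermodynamic limit is at most an explicit function $s_*(T)$, which vanishes as $T\to0$. For $J_0$ below an explicit value $J_c(T)$, the bound is attained by a temperature-dependent field that is jointly Gaussian with the bonds. At $J_0=0$ this covers all $T\ge0.765$. For fixed $J_0$ and $T\to0$, the largest entropy over all fields is $(\frac1{16}+o(1))\,T^2(\ln\ln\frac1T)^2$.

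## 1. Introduction

Quenched disorder enters a magnet mainly through random exchange interactions and random fields. The two are usually modelled as independent, although the same defects may produce both. The standard mean-field setting for studying them together is the Sherrington–Kirkpatrick (SK) model [2],

$$H(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_ih_i\sigma_i,\qquad J_{ij}=\frac{J_0}N+W_{ij},\qquad\sigma_i=\pm1.\tag{1}$$

Throughout, $W$ is an *SK matrix*: it is symmetric with zero diagonal, and its entries above the diagonal are independent centred Gaussians of variance $1/N$. We write $\beta=1/T$.

The entropy has long served as a test of proposed solutions of this model. Its replica symmetric value at $T=0$ is negative, a defect removed by Parisi's solution [3], which Guerra and Talagrand later proved [4]. Thouless, Anderson and Palmer (TAP) predicted an entropy of order $T^2$ [5]. This agrees with the scarcity of weak local fields required by stability [6]. Parisi and Toulouse proposed that the entropy does not depend on a uniform field inside the glass phase [7]. More recently, Lopatto established replica symmetry up to the de Almeida–Thouless line, and full replica symmetry breaking in zero field [8]. In all these works the field is independent of the bonds.

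The rigorous results closest to ours belong to the TAP approach. Chen and Panchenko proved the TAP expression for the entropy in a uniform field when the overlap concentrates, and for the pure states of generic mixed models [9]. Belius proved a TAP upper bound on the logarithm of the partition function, for general reference measures [10]. Chen, Panchenko and Subag, following Subag, obtained TAP free energies uniformly in the magnetization [11]. Such free energy estimates control a combination of entropy and energy. They do not by themselves give a sharp entropy bound in a field chosen after the bonds.

Hadjiagapiou [1] studied (1) when each pair $(J_{ij},h_i)$ has a joint Gaussian density, with field mean $h_0$, field variance $\Delta^2$ and correlation $\rho$. His replica symmetric calculation gives a zero-temperature entropy with positive branches for large $h_0$. Correlated fields also arise when $0/1$ spins are rewritten as Ising spins [12]. With independent bonds, Bessel's inequality forces $(N-1)\rho^2\le1$, so $\rho$ must scale with $N$ in our setting.

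We ask how large the true entropy can be made by any correlation at all. Let $\mathcal S_H(T)$ be the entropy of the Gibbs measure of $H$, and put

$$\overline s(T,J_0)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sup_{h\in\mathbb R^N}\mathcal S_H(T).\tag{2}$$

Define $\underline s$ in the same way with $\liminf$. The supremum is inside the expectation, so (2) covers every way of coupling a field to the bonds. Set

$$s_*(T)=\max_{0\le m\le1}\Big[\eta(m)-\frac{\beta^2}4(1-m^2)^2\Big],\qquad\eta(m)=-\sum_\pm\frac{1\pm m}2\ln\frac{1\pm m}2.\tag{3}$$

We prove that $\overline s\le s_*$ for all $T>0$ and all $J_0$ (Theorem 1). For $J_0<J_c(T)$, defined in (6), equality holds. It is attained by zero field if $T\ge1$, and by the joint Gaussian density of [1] with $\rho=-(N-1)^{-1/2}$ if $T<1$ (Theorem 2). For fixed $J_0$ and $T\to0$, both $\overline s$ and $\underline s$ are asymptotic to $\frac1{16}T^2(\ln\ln\beta)^2$ (Theorem 3). We know of no earlier sharp entropy bound that is uniform over bond-dependent fields.

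Section 2 collects general inequalities. Section 3 derives the bound and the field that attains it. Section 4 treats low temperatures, and Section 5 discusses the results.

## 2. The entropy and the pinning approach

For a symmetric matrix $G$, write $Q_G(x)=\sum_{i<j}G_{ij}x_ix_j$ and $\|G\|_p=(\operatorname{Tr}G^p)^{1/p}$ for $p=2,4$. A probability measure $\nu$ on $\{\pm1\}^N$ has entropy $\mathcal S(\nu)$, mean $m=\langle\sigma\rangle_\nu$ and covariance matrix $C$. We associate with it

$$\bar\eta=\frac1N\sum_i\eta(m_i),\qquad w=\frac1N\sum_i(1-m_i^2),\qquad e_W=\sum_{i<j}W_{ij}C_{ij}.$$

### 2.1. The function $s_*$

The series $\eta(m)=\ln2-\sum_{k\ge1}m^{2k}/(2k(2k-1))$ shows that $\eta$ is concave in $m^2$. Its derivative with respect to $m^2$ is $-\kappa/2$, where $\kappa(m)=\operatorname{artanh}(m)/m$ and $\kappa(0)=1$. The tangent line gives

$$\eta(m+u)\le\eta(m)-\kappa(m)\big(mu+u^2/2\big).\tag{4}$$

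The bracket in (3) is strictly concave in $m^2$. Its maximizer $m_*$ is $0$ for $T\ge1$. For $T<1$ it is the unique root in $(0,1)$ of $\kappa(m)=\beta^2(1-m^2)$. In both cases $w_*=1-m_*^2$ and $\kappa_*=\kappa(m_*)$ satisfy

$$\beta^2w_*\le\kappa_*,\qquad\beta^2w_*m_*=\kappa_*m_*.\tag{5}$$

We define

$$J_c(T)=T\kappa_*-2\beta m_*^2=\begin{cases}T,&T\ge1,\\(1-3m_*^2)/T,&T<1.\end{cases}\tag{6}$$

As $T\to0$, we have $\kappa_*\sim\frac12\ln(1/w_*)$ and $\eta(m_*)\sim\frac14w_*\ln(1/w_*)$. Hence $w_*\sim T^2\ln\beta$ and

$$s_*(T)\sim\tfrac14T^2(\ln\beta)^2.\tag{7}$$

### 2.2. Comparison of Hamiltonians

The function $T\ln\sum_\sigma e^{-H(\sigma)/T}$ is convex in $T$, with derivative $\mathcal S_H(T)$. Suppose that $H$ and $H'$ are finite on the same set and differ there by at most $D$. Comparing difference quotients on $[T,T+\delta]$ gives

$$\mathcal S_H(T)\le\mathcal S_{H'}(T+\delta)+2D/\delta.\tag{8}$$

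### 2.3. Pinning

We use the pinning lemma of Montanari and of Raghavendra and Tan [13], and recall its proof. Let $\mu$ be any probability measure on the cube, and let $k=\lceil\delta N\rceil$. Draw $\ell$ uniformly from $\{0,\dots,k-1\}$, and let $U$ consist of $\ell$ independent uniform sites. Draw the spins on $U$ from $\mu$, and let $\nu$ be $\mu$ conditioned on them. Then

$$\mathcal S(\mu)\le\mathbb E_{\rm pin}\mathcal S(\nu)+\delta N,\qquad\mathbb E_{\rm pin}\|C\|_2^2\le2N/\delta.\tag{9}$$

The first inequality is the chain rule for entropy. For the second, the chain rule for mutual information gives $N^{-1}\sum_i\mathbb E\,I(\sigma_i;\sigma_j\mid\sigma_U)\le(\ln2)/k$ for each $j$. Pinsker's inequality gives $C_{ij}^2\le2I_\nu(\sigma_i;\sigma_j)$, and we sum over $i$ and $j$.

### 2.4. A TAP inequality for all measures

We need a version of the TAP upper bound that holds for all measures at once. Uniformity comes from using many replicas, an idea of Subag [11].

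Fix $b>0$ and $n=\lceil\sqrt N\rceil$. Let $\hat m$ range over $\{j/N:j\in\mathbb Z,\ |j|<N\}^N$, and let $\pi_{\hat m}$ be the product measure with mean $\hat m$. With $x^a=\sigma^a-\hat m$, put

$$\Phi_{\hat m}(\sigma^1,\dots,\sigma^n)=\sum_a\big[\ln\pi_{\hat m}(\sigma^a)+bQ_W(x^a)\big]-\frac{b^2}{4N}\sum_{a,a'}(x^a\cdot x^{a'})^2.$$

The variance of $\sum_aQ_W(x^a)$ is at most $\frac1{2N}\sum_{a,a'}(x^a\cdot x^{a'})^2$, so $\mathbb E\sum_{\sigma^1,\dots,\sigma^n}e^{\Phi_{\hat m}}\le1$. By Jensen's inequality,

$$L=\ln\Big(1+\sum_{\hat m}\sum_{\sigma^1,\dots,\sigma^n}e^{\Phi_{\hat m}}\Big)\qquad\text{satisfies}\qquad\mathbb EL\le N\ln(2N).$$

Given any $\nu$, choose $\hat m$ so that $d=m-\hat m$ has all $|d_i|\le1/N$. The Gibbs variational principle gives $n\mathcal S(\nu)+\langle\Phi_{\hat m}\rangle_{\nu^{\otimes n}}\le L$. The terms of this average obey

$$-\langle\ln\pi_{\hat m}\rangle\le N\bar\eta+\sum_i\frac{d_i^2}{1-\hat m_i^2}\le N\bar\eta+1,$$

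$$\langle Q_W(x^1)\rangle=e_W+Q_W(d)\ge e_W-\|W\|_2/N,$$

$$\langle(x^1\cdot x^2)^2\rangle=\|C+dd^{\mathsf T}\|_2^2\le2\|C\|_2^2+2,\qquad\langle|x^1|^4\rangle\le N^2w^2+3+4N\|C\|_2.$$

The first line bounds relative entropy by the $\chi^2$ divergence. The last bound holds because $|x^1|^2$ has mean $Nw+|d|^2$ and variance $4\hat m^{\mathsf T}C\hat m$. Dividing by $n$, we find, for all $\nu$ simultaneously,

$$\mathcal S(\nu)+b\,e_W\le N\Big(\bar\eta+\frac{b^2}4w^2\Big)+R,\tag{10}$$

$$R=\frac Ln+c_b\Big(1+\frac{\|W\|_2}N+\|C\|_2+\frac nN\|C\|_2^2\Big),$$

where $c_b$ depends only on $b$. If $\nu$ is obtained by pinning any random measure, (9) gives $\mathbb ER=O(\sqrt N\ln N)$ for fixed $b$ and $\delta$.

## 3. The Sherrington–Kirkpatrick model in the presence of a bond-dependent field

### 3.1. The upper bound

We treat two problems together. In each, a potential $V=V(W)$ is selected from a deterministic finite set $\mathcal V$ with $\ln|\mathcal V|=o(N^2)$.

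**(a)** Let $\mathcal V$ be any such set of functions $\{\pm1\}^N\to[-\infty,\infty)$, none identically $-\infty$. Let $\mathcal S_{\max}$ be the largest entropy at temperature $T$ among the Hamiltonians $-Q_W-V$, and let $V(W)$ be a maximizer.

**(b)** Let $\mathcal S_{\max}=\sup_h\mathcal S_H(T)$ for the model (1), with $J_0$ fixed. Choose a rational $h(W)$ whose entropy is within $1$ of the supremum. Freeze each spin with $|h_i|>N$ along its field, and round the other fields to the nearest multiple of $1/N$. Let $V$ consist of the rounded field term and the $J_0$ term on the resulting subcube, with $V=-\infty$ elsewhere. There are at most $(2N^2+3)^N$ possibilities for $V$.

In case (b), rounding changes the Hamiltonian by at most $1$. With probability tending to one, $\max_i\sum_j|J_{ij}|\le N/2$. On this event the complement of the subcube has Gibbs weight at most $Ne^{-\beta N}$, so freezing loses $O(1)$ entropy. The exceptional event contributes $o(N)$ to $\mathbb E\mathcal S_{\max}$.

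Since $V$ depends on $W$, we cannot integrate by parts in $W$ with $V$ held fixed. We therefore add a little fresh disorder. Fix $\delta\in(0,1)$, put $\theta=\delta^2$, and let $\widetilde W$ be an independent copy of $W$. Then

$$X=W\cos\theta+\widetilde W\sin\theta,\qquad Y=W\sin\theta-\widetilde W\cos\theta$$

are independent SK matrices. Let $\mu$ be the Gibbs measure of $-Q_X-V(W)$ at inverse temperature $b=1/(T+\delta)$, and let $\nu$ be obtained by pinning $\mu$.

The Gaussian maximal inequality gives $\mathbb E\max_\sigma|Q_{W-X}(\sigma)|\le\theta N$. By (8) and (9),

$$\mathbb E\mathcal S_{\max}\le\mathbb E\mathcal S(\nu)+3\delta N+o(N).\tag{11}$$

We next compute $\mathbb Ee_X$. Let $\bar C(X,V)=\mathbb E_{\rm pin}C$, so that $\|\bar C\|_2^2\le2N/\delta$. Write $X=\widetilde W/\sin\theta+Y\cot\theta$ and integrate by parts in $\widetilde W$, on which $V$ does not depend:

$$\mathbb Ee_X=\frac1N\sum_{i<j}\mathbb E\frac{\partial\bar C_{ij}}{\partial X_{ij}}+\cot\theta\;\mathbb E\sum_{i<j}Y_{ij}\bar C_{ij}(X,V).\tag{12}$$

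Given $X$ and any fixed element of $\mathcal V$, the last sum is a centred Gaussian of variance at most $2/\delta$. Taking the maximum over $\mathcal V$ bounds the last term by $O(\sqrt{\ln(2|\mathcal V|)})=o(N)$. This is the usual estimate for selection bias (compare [14]).

For the first term, fix $U$ and the pinned values, and let $p$ be their $\mu$-probability. With $\xi=\sigma-m$, differentiation gives

$$\frac{\partial(pC_{ij})}{\partial X_{ij}}=bp\big[\langle\xi_i\xi_j\sigma_i\sigma_j\rangle_\nu-C_{ij}\langle\sigma_i\sigma_j\rangle_\mu\big].$$

Since $\xi_i\sigma_i=1-m_i^2-m_i\xi_i$, the bracket equals

$$(1-m_i^2)(1-m_j^2)+\big(m_im_j-\langle\sigma_i\sigma_j\rangle_\mu\big)C_{ij}.$$

Its sum over $i<j$, divided by $N$, is $Nw^2/2+O(1+\|C\|_2)$. Thus (12) becomes

$$\mathbb Ee_X=\frac b2N\,\mathbb Ew^2+o(N).$$

Insert this in (10), applied to the matrix $X$, and use (11):

$$\frac1N\mathbb E\mathcal S_{\max}\le\mathbb E\Big[\bar\eta-\frac{b^2}4w^2\Big]+3\delta+o(1).\tag{13}$$

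Concavity in $m^2$ gives $\bar\eta\le\eta(\sqrt{1-w})$, so the bracket is at most $s_*(T+\delta)$. Letting $N\to\infty$ and then $\delta\to0$ proves the first result.

**Theorem 1.** *For every $T>0$ and $J_0\in\mathbb R$,*

$$\overline s(T,J_0)\le s_*(T).$$

*The bound $\limsup N^{-1}\mathbb E\mathcal S_{\max}\le s_*(T)$ also holds for any deterministic families of $e^{o(N^2)}$ potentials as in (a).*

### 3.2. A jointly Gaussian field that attains the bound

In this subsection $m,w,\kappa$ denote the numbers $m_*,w_*,\kappa_*$. Let $H^*$ be the Hamiltonian (1) with

$$h_i=h_0-m\sum_jW_{ij},\qquad h_0=m(2\beta w-J_0).\tag{14}$$

For $T\ge1$ this field is zero. For $T<1$, every pair $(J_{ij},h_i)$ has the joint Gaussian density of [1], with $\Delta=m\sqrt{1-1/N}$ and $\rho=-(N-1)^{-1/2}$.

Put $\xi_i=\sigma_i-m$ and $u=N^{-1}\sum_i\xi_i$. After dropping a term independent of $\sigma$,

$$-H^*=Q_W(\xi)+N\big(2\beta mwu+J_0u^2/2\big),\qquad|\xi|^2=N(w-2mu).$$

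Let $P_N(a)=N^{-1}\mathbb E\ln\sum_\sigma e^{-aH^*(\sigma)}$. We bound $P_N$ from below at $\beta$, and from above slightly beyond $\beta$.

**Lower bound at $\beta$.** Let $\Sigma$ be a set of fixed magnetization on which $|u|\le1/N$, and let $\pi$ be the product measure with all means equal to $m$. Stirling's formula gives $|\Sigma|=e^{N\eta(m)+O(\ln N)}$ and $\pi(\Sigma)\ge N^{-O(1)}$. The variance of $Q_W(\xi)$ is constant on $\Sigma$ and equals $Nw^2/2+O(1)$. Hence $Z_a=\sum_{\sigma\in\Sigma}e^{aQ_W(\xi)}$ satisfies

$$\frac1N\ln\mathbb EZ_a=\eta(m)+\frac{a^2w^2}4+o(1).$$

By (4), the relative entropy of a spin of mean $m+v$ with respect to one of mean $m$ is at least $\kappa v^2/2$. Its Legendre transform gives $\langle e^{t\xi_i}\rangle_\pi\le e^{t^2/(2\kappa)}$, which is the Kearns–Saul inequality [15]. For $0<a<\beta$ and large $N$, the Hubbard–Stratonovich transformation now yields

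$$\frac{\mathbb EZ_a^2}{(\mathbb EZ_a)^2}\le\frac1{\pi(\Sigma)}\max_{\sigma'\in\Sigma}\Big\langle e^{a^2(\xi\cdot\xi')^2/(2N)}\Big\rangle_\pi\le\frac1{\pi(\Sigma)}\Big(1-\frac{a^2(w+2/N)}\kappa\Big)^{-1/2}.$$

This is $N^{O(1)}$, because $\beta^2w\le\kappa$ by (5). By the Paley–Zygmund inequality, $Z_a\ge\frac12\mathbb EZ_a$ with probability at least $N^{-O(1)}$. The function $\ln Z_a$ is $O(\sqrt N)$-Lipschitz in the standardized bonds, so Gaussian concentration gives $\mathbb E\ln Z_a\ge\ln\mathbb EZ_a-o(N)$.

The function $a\mapsto\mathbb E\ln Z_a$ is even and convex, hence nondecreasing for $a\ge0$. Letting $a\uparrow\beta$ gives

$$P_N(\beta)\ge\eta(m)+\beta^2w^2/4-o(1).\tag{15}$$

**Upper bound beyond $\beta$.** Let $\beta_1=\beta+\zeta$ with $0<\zeta\le\beta$, and assume

$$2\beta_1^2m^2+\beta_1J_0\le\kappa.\tag{16}$$

At most $e^{N\eta(m+u)}$ configurations have a given value of $u$. By Jensen's inequality,

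$$P_N(\beta_1)\le\max_{|m+u|\le1}\Big[\eta(m+u)+\frac{\beta_1^2}4(w-2mu)^2+\beta_1\Big(2\beta mwu+\frac{J_0}2u^2\Big)\Big]+o(1).$$

Apply (4) and (5). The terms linear in $u$ add up to $-\zeta^2mwu\le2\zeta^2$. The quadratic terms are nonpositive in total, by (16). Therefore

$$P_N(\beta_1)\le\eta(m)+\beta_1^2w^2/4+2\zeta^2+o(1).\tag{17}$$

**The entropy.** For any Hamiltonian with partition function $Z$, convexity of $\ln Z$ gives

$$\mathcal S(T)\ge\zeta^{-1}\big[\beta_1\ln Z(\beta)-\beta\ln Z(\beta_1)\big].$$

Let $H$ be any random Hamiltonian with $\limsup N^{-1}\mathbb E\max_\sigma|H-H^*|\le\gamma$. Under (16), the bounds (15) and (17) give

$$\liminf_{N\to\infty}\frac1N\mathbb E\mathcal S_H(T)\ge s_*(T)-3\beta\zeta-\frac{4\beta^2\gamma}\zeta.\tag{18}$$

If $J_0<J_c(T)$, then (16) holds for all small $\zeta$. Take $H=H^*$ and $\gamma=0$, let $\zeta\to0$, and combine with Theorem 1.

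**Theorem 2.** *Let $T>0$ and $J_0<J_c(T)$. In the field (14), the mean entropy per spin converges to $s_*(T)$. Consequently*

$$\underline s(T,J_0)=\overline s(T,J_0)=s_*(T).$$

The hypothesis holds at every temperature if $J_0\le-2/T$. At $J_0=0$ it holds when $m_*^2<1/3$, that is, for

$$T>\Big(\tfrac{3\sqrt3}2\operatorname{artanh}\tfrac1{\sqrt3}\Big)^{-1/2}=0.7645\ldots$$

## 4. Low temperatures. The iterated logarithm

Since $J_c(T)\sim-2/T$, Theorem 2 does not reach $T\to0$ at fixed $J_0$. In that regime collective spin flips reduce the entropy further.

### 4.1. Stability against collective flips

The following is a finite-temperature version of the stability argument of [6], made uniform in the field. We return to $X$, $\nu$ and $b$ from case (b) of Section 3.1, so $m$ and $w$ again refer to $\nu$. Write $T_1=T+\delta=1/b$ and $K=\sqrt{\ln b}$. Assume that $T_1$ is small, depending only on $J_0$. Vectors indexed by a subset of the sites are extended by zero.

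**Two properties of the bonds.** Fix $\alpha>0$ and let $c_0=1/320$. With probability tending to one,

$$|Q_X(s)|\le3K|A|^{3/2}N^{-1/2}\quad\text{for all }|A|\ge T_1^3N,\ s\in\{\pm1\}^A,\tag{19}$$

$$\max_{\tau\in\{\pm1\}^D}Q_X(\tau)\ge c_0|D|^{3/2}N^{-1/2}\quad\text{for all }|D|\ge\alpha N.\tag{20}$$

For (19), there are at most $(2eN/r)^r\le e^{(2+3K^2)r}$ pairs $(A,s)$ with $|A|=r$. Each violates the bound with probability at most $2e^{-9K^2r}$, so a union bound applies.

For (20), we use Gaussian rounding [16]. Let $G\ne0$ be symmetric with zero diagonal. Put $\tau=\operatorname{sgn}((I+tG)z)$, where $z$ is a standard Gaussian vector and $t>0$. By the arcsine formula, for $i\ne j$,

$$\mathbb E_z\tau_i\tau_j=\omega_{ij}a_{ij}\big(2tG_{ij}+t^2(G^2)_{ij}\big),\qquad\tfrac2\pi\le\omega_{ij}\le1,$$

where $a_{ij}=[(1+t^2(G^2)_{ii})(1+t^2(G^2)_{jj})]^{-1/2}$. We have $1\ge a_{ij}\ge1-\frac{t^2}2((G^2)_{ii}+(G^2)_{jj})$. With the Cauchy–Schwarz inequality, this gives

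$$2\,\mathbb E_zQ_G(\tau)\ge\frac{4t}\pi\big(\|G\|_2^2-t^2\|G\|_4^4\big)-t^2\|G\|_2\|G\|_4^2.$$

The choice $t=\|G\|_2/(2\|G\|_4^2)$ shows that $\max_\tau Q_G(\tau)\ge\|G\|_2^3/(10\|G\|_4^2)$.

Now take $G=\sqrt NX_{DD}$ and $r=|D|$. Both norms are $\sqrt2$-Lipschitz in the independent entries, with $\mathbb E\|G\|_2^2=r(r-1)$ and $\mathbb E\|G\|_4^4\le2r^3$. For large $r$, Gaussian concentration gives $\|G\|_2\ge r/2$ and $\|G\|_4\le2r^{3/4}$ outside probability $e^{-cr^{3/2}}$. A union bound over at most $2^N$ sets proves (20).

**A competing measure.** Put $y=(c_0/(18K))^2$ and $\alpha=yT_1^3/2$. Assume (19) and (20), with $N$ large. For $0<\varepsilon\le1$ let

$$A=\{i:1-|m_i|\ge\varepsilon\},\qquad x=x(\varepsilon)=|A|/N.$$

Suppose that $\varepsilon\le y$ and $x\ge T_1^3$. Let $s_i=\operatorname{sgn}m_i$ on $A$, with $\operatorname{sgn}0=1$. We make three random choices, and denote their average by $\mathbb E'$:

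1. Form $D$ by keeping each site of $A$ independently with probability $y$.
2. Let $\tau$ be a maximizer of $Q_X$ on $\{\pm1\}^D$, multiplied by a uniform random sign.
3. Let $B$ be an independent Bernoulli variable of mean $p=\varepsilon/y$.

Set $v=(\tau-s|_D)/2$ and $u=Bv+\varepsilon s/2$. Then $v_i\in\{0,-s_i\}$ and $\mathbb E'v=-ys/2$. It follows that $\mathbb E'u=0$ and $m+u\in[-1,1]^N$.

Given $u$, draw independent spins with means $m+u$. The resulting mixture $\nu'$ has mean $m$, and covariances $C'_{ij}=\mathbb E'u_iu_j$ for $i\ne j$. Hence

$$\sum_{i<j}X_{ij}C'_{ij}=p\,\mathbb E'Q_X(v)-p^2Q_X(\mathbb E'v)=\frac p4\big[\mathbb E'Q_X(\tau)+(1-p)y^2Q_X(s)\big].$$

We always have $Q_X(\tau)\ge0$, and $|D|\ge y|A|/2$ with probability tending to one. So (20) gives $\mathbb E'Q_X(\tau)\ge\frac{c_0}3N(xy)^{3/2}$. By (19), $y^2|Q_X(s)|\le\frac{c_0}6N(xy)^{3/2}$.

The off-diagonal entries of $C'$ vanish outside $A\times A$ and are at most $2py^2$ in absolute value. The mean coupling therefore contributes at most $|J_0|pN(xy)^2$ in absolute value. For small $T_1$ we have $|J_0|\sqrt y\le c_0/48$, and so

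$$\sum_{i<j}\Big(X_{ij}+\frac{J_0}N\Big)C'_{ij}\ge\frac{c_0}{48}\,pN(xy)^{3/2}=\frac{c_1N\varepsilon x^{3/2}}K,\tag{21}$$

with an absolute constant $c_1>0$.

**The number of unfrozen spins.** The measure $\nu$ is a Gibbs measure on a subcube. Since $\nu'$ has the same mean, it lives on that subcube and has the same field energy. The Gibbs variational principle and $\mathcal S(\nu')\ge0$ show that $b$ times the left side of (21) is at most $\mathcal S(\nu)+be_X+b|J_0|\|C\|_2$. By (10), this is at most $N\Gamma$, where

$$\Gamma=\bar\eta+\frac{b^2}4w^2+r_N,\qquad r_N\ge0,\qquad\mathbb Er_N\to0.$$

Consequently, with an absolute constant $c_2$,

$$x(\varepsilon)\le T_1^3+c_2\,(KT_1\Gamma/\varepsilon)^{2/3}\qquad(0<\varepsilon\le y).\tag{22}$$

Both $\bar\eta$ and $w$ are determined by the function $x(\varepsilon)$:

$$\bar\eta=\int_0^1x(\varepsilon)\operatorname{artanh}(1-\varepsilon)\,d\varepsilon,\qquad w=\int_0^12(1-\varepsilon)\,x(\varepsilon)\,d\varepsilon.$$

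Split the first integral at $\varepsilon_0=K^{-2}(\ln K)^{-6}$, which is less than $y$ for small $T_1$. Since $\kappa$ is increasing, the part above $\varepsilon_0$ is at most $\Lambda w$, where

$$\Lambda=\tfrac12\kappa(1-\varepsilon_0)\sim\tfrac14\ln\ln b\qquad(b\to\infty).$$

Below $\varepsilon_0$ we use (22), the inequality $(T_1\Gamma)^{2/3}\le\Gamma+T_1^2$, and

$$K^{2/3}\int_0^{\varepsilon_0}\varepsilon^{-2/3}\operatorname{artanh}(1-\varepsilon)\,d\varepsilon=O(1/\ln K).$$

This gives $\bar\eta\le\Lambda w+T_1^3+\vartheta(\Gamma+T_1^2)$, where $\vartheta=c_3/\ln K<1/2$ and $c_3$ is absolute. Substituting for $\Gamma$ and maximizing over $w$, we obtain

$$(1-\vartheta)\Big(\bar\eta-\frac{b^2}4w^2\Big)\le\Lambda w-(1-2\vartheta)\frac{b^2}4w^2+2T_1^2+r_N\le\Big(\frac{\Lambda^2}{1-2\vartheta}+2\Big)T_1^2+r_N.$$

Insert this in (13). The event on which (19) or (20) fails contributes $o(1)$. Letting $N\to\infty$ and then $\delta\to0$ gives

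$$\overline s(T,J_0)\le\big(\tfrac1{16}+o(1)\big)T^2(\ln\ln\beta)^2\qquad(T\to0).\tag{23}$$

### 4.2. A field that attains the low-temperature law

We find a small set of sites whose bonds have a strongly antiferromagnetic mean, freeze all other spins, and apply (18) to that set. The selection is a rejection-sampling variant of the greedy submatrix search of Gamarnik and Li [17]. In this subsection put

$$\lambda=\tfrac14\sqrt{\ln\beta},\qquad M=3\lambda,\qquad n=\lfloor\lambda^2T^2N\rfloor,\qquad g=\sqrt NW.$$

**Selecting the sites.** Imagine first an infinite supply of sites, and take $v_1=1$. Given $v_1,\dots,v_r$ with $r<n$, put $a=M\sqrt{r/n}$ and examine new sites $j$ one at a time. Compute $t=r^{-1/2}\sum_{l\le r}g_{jv_l}$, and accept $j$ as $v_{r+1}$ with probability

$$e^{-at-2M^2}\,\mathbf 1\{|t+a|\le M\}\le1.$$

Each trial uses bonds that have not been inspected before, and succeeds with probability at least $\frac12e^{-2M^2}=\frac12\beta^{-9/8}$. With probability tending to one, at most $3n\beta^{9/8}$ sites are used. This is less than $N$ for small $T$, so the finite supply of sites changes the mean entropy by only $o(N)$.

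For an accepted site, $t=-a+z_r$, where $z_r$ is a standard Gaussian conditioned on $|z_r|\le M$. The component of the row $(g_{jv_l})_{l\le r}$ orthogonal to the constant vector remains standard Gaussian and independent of $z_r$. Different accepted rows are independent.

Using extra randomness, couple each $z_r$ to a standard Gaussian $z_r'$ so that the two agree unless $|z_r'|>M$. Then $\mathbb E|z_r-z_r'|\le2e^{-M^2/2}$, and

$$\frac{g_{v_{r+1}v_l}}{\sqrt n}=-\frac Mn+W'_{r+1,l}+\frac{z_r-z_r'}{\sqrt{rn}}\qquad(l\le r),\tag{24}$$

where $W'$ is exactly an SK matrix of size $n$. The last term changes the associated quadratic form on $\{\pm1\}^n$ by at most $\sum_r|z_r-z_r'|$.

**Choosing the field.** Let $A=\{v_1,\dots,v_n\}$ and $J_0'=-M+\lambda TJ_0$. Let $h^*$ and $H^*$ be the field and Hamiltonian of Section 3.2 for $n$ spins, matrix $W'$, mean coupling $J_0'$ and inverse temperature $\lambda$. Send the fields outside $A$ to $+\infty$, and take

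$$h_{v_r}=\lambda T\,h_r^*-\sum_{j\notin A}J_{v_rj}.$$

In this limit the outside spins freeze, and their action on $A$ is cancelled. The Gibbs measure on $A$ is proportional to $e^{-\lambda H_A}$ for a Hamiltonian $H_A$ close to $H^*$. Indeed, (24) and $\beta\sqrt{n/N}\to\lambda$ give

$$\limsup_{N\to\infty}\frac1n\mathbb E\max_\sigma|H_A-H^*|\le2e^{-M^2/2}.$$

The supremum in (2) is at least this limiting entropy, whatever the values of the auxiliary randomness.

Take $\zeta=\lambda^{-3}$. For small $T$ we have $J_0'\le-2(\lambda+\zeta)$, so (16) holds for the subsystem. By (18) and (7),

$$\underline s(T,J_0)\ge\lambda^2T^2\Big[s_*(1/\lambda)-3\lambda^{-2}-8\lambda^5e^{-9\lambda^2/2}\Big]=\big(\tfrac14+o(1)\big)T^2(\ln\lambda)^2.$$

Since $\ln\lambda\sim\frac12\ln\ln\beta$, this matches (23).

**Theorem 3.** *For every fixed $J_0\in\mathbb R$,*

$$\lim_{T\to0}\frac{\underline s(T,J_0)}{T^2(\ln\ln\frac1T)^2}=\lim_{T\to0}\frac{\overline s(T,J_0)}{T^2(\ln\ln\frac1T)^2}=\frac1{16}.$$

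## 5. Conclusions and discussions

With independent Gaussian bonds, no correlation between fields and bonds produces a residual entropy. The positive zero-temperature branches found in [1] therefore cannot describe the equilibrium entropy of any model in this class. The third law holds uniformly in the field, and also uniformly over any $e^{o(N^2)}$ prescribed additions to the Hamiltonian. Some restriction on their number is necessary, because the choice $V=-Q_W$ would cancel the bonds.

The joint Gaussian density of [1] is nevertheless extremal. For $T<1$ and $J_0<J_c(T)$, with the parameters in (14), it gives the largest entropy that any field can give, Gaussian or not. The reason is that one equation, $\beta^2(1-m^2)=\kappa(m)$, plays two roles. It selects the maximizer in (3), and it marks the limit of the second moment estimate in Section 3.2.

At fixed $J_0$ and low temperature, the largest entropy exceeds the order $T^2$ predicted in [5] by the factor $(\ln\ln\beta)^2$. The field constructed in Section 4.2 depends on $T$ and is not Gaussian. It exploits rare sets of mutually antiferromagnetic sites, on which collective flips are costly.

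We have not determined $\overline s(T,J_0)$ at fixed $T$ when $J_0\ge J_c(T)$, nor shown that $J_c(T)$ is the exact threshold for equality in Theorem 1.
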